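# Equivalence Verification of Neural Networks without Joint Path Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric path enumeration verifies a ReLU neural network (NN) by visiting its linear regions. To compare two NNs with $p$ and $q$ regions, it explores the second NN inside every region of the first, which can take $pq$ steps. We ask whether this product is necessary and find that the answer depends on the equivalence property.

We prove four results. First, $\epsilon$-equivalence requires time $(pq)^{1-o(1)}$ under the Strong Exponential Time Hypothesis, even with a gap of factor 3. Second, the subdivision induced by a NN with $p$ regions has at most $p^{\log_2 3}\le p^{1.585}$ faces, regardless of width, depth and input dimension, and this is tight. Third, exact equivalence and top-1 equivalence with a fixed number of classes can be decided deterministically in time $p^{1.585}+q^{1.585}$, up to polynomial factors, by computing a canonical form of each NN separately. For low-dimensional inputs the time is almost linear. Finally, a randomized test verifies linear identities among any number of NNs at additive cost.

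## I. Introduction

When a neural network (NN) is compressed or retrained, one wants to certify that the new NN behaves like the old one. Teuber, Kleine Büning, Kern and Sinz [1] do this by extending Geometric Path Enumeration (GPE) [2] to two NNs. Each region found for the reference NN becomes an input set for the test NN. Both NNs are affine on the resulting pieces, where linear programming (LP) can compare them.

This joint enumeration has a price. If the NNs have $p$ and $q$ paths, then verifying a property of each costs $p+q$ paths, while comparing them can cost $pq$. Over-approximation often prunes the search in practice, but no better worst-case bound is known for it. We therefore ask:

*Can equivalence be verified at roughly the cost of exploring each NN alone?*

The algorithm of [1] treats $\epsilon$-equivalence and top-1 equivalence alike, and both problems are coNP-complete [1], [5]. Our question separates them.

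### A. Contribution

We write $\mathcal O^*$ to hide factors polynomial in the bit length $N$ of the input. The input and output dimensions are $I$ and $O$.

- **(C1)** Under the Strong Exponential Time Hypothesis (SETH), $\epsilon$-equivalence cannot be decided in time $\mathcal O^*((pq)^{1-\delta})$ for any $\delta>0$. This holds even when $I$ is an arbitrarily small constant fraction of $\log p$.
- **(C2)** A NN with $p$ paths has at most $p^{\log_2 3}$ faces, and $p^{1+o(1)}$ faces if $I=o(\log p)$. No genericity assumption is needed.
- **(C3)** Exact equivalence, and top-1 equivalence for fixed $O$, can be decided deterministically in time $\mathcal O^*(p^{\log_2 3}+q^{\log_2 3})$. For $I=o(\log(p+q))$ the time is $\mathcal O^*((p+q)^{1+o(1)})$, which is optimal under SETH.
- **(C4)** A linear identity among NNs with $p_1,\dots,p_k$ paths can be tested in randomized time $\mathcal O^*(\sum_i p_i^{\log_2 3})$. Joint enumeration can need $\prod_i p_i$ paths.

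To our knowledge, (C3) is the first bound for these problems that is subquadratic in the number of regions, with an exponent independent of the dimension.

### B. Overview

Section II fixes notation and reviews earlier work. Section III states the lower bound, which is proved in the appendix. Section IV counts faces, and Section V uses the count to construct canonical forms. Section VI treats more than two NNs.

## II. Preliminaries & Related Work

### A. Feed-Forward NNs

A NN $\mathcal N$ with rational weights computes a function $g_{\mathcal N}:\mathbb R^I\to\mathbb R^O$. Let $z_1,\dots,z_n$ be the pre-activations of its ReLU nodes in topological order. The input set $\mathcal I$ is a polytope given by rational inequalities. After passing to its affine hull we may assume it is full-dimensional, and we write $Q$ for its interior. A *flat* is an affine subspace.

**Definition 1 (Faces and Cells).** A *face* of $\mathcal N$ is a nonempty set
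$$F_s=\{x\in Q:\operatorname{sign}z_i(x)=s_i\text{ for all }i\},\qquad s\in\{-,0,+\}^n .$$
A *cell* is a face of dimension $I$. We write $F\lessdot F'$ if $F$ lies in the closure of $F'$ and $\dim F=\dim F'-1$.

We recall why the faces form a polyhedral complex (cf. [15]). Let $z_i^s$ be the affine function obtained from $z_i$ by fixing the earlier ReLU phases according to $s$, and let
$$P_s=\{x\in\mathbb R^I:\operatorname{sign}z_i^s(x)\in\{0,s_i\}\text{ for all }i\}.$$
By induction on $i$, replacing $z_i^s$ by $z_i$ defines the same set, and $z_i=z_i^s$ on it. Hence $F_s=Q\cap\operatorname{relint}P_s$. The faces of $\mathcal N$ in the closure of $F_s$ are the sets $Q\cap\operatorname{relint}E$, where $E$ is a face of the polyhedron $P_s$ that meets $Q$. In particular, each $F'$ has at most $n$ faces $F\lessdot F'$.

Now fix a face $F$ and put $X=\operatorname{aff}F$. For each face whose closure contains $F$, take its tangent cone at a point $x\in F$. These cones do not depend on $x$, and we call them the *fan at $F$*. Their relative interiors partition $\mathbb R^I$ and coincide with the corresponding faces near $x$. The cones of dimension $\dim X+1$ are half-flats bounded by $X$, and they correspond to the faces $F'\gtrdot F$. We call them *rays*. Every cone other than $X$ is the convex hull of its rays.

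### B. Verifying NN Equivalence

**Definition 2 (Equivalence Properties, cf. [1], [3]).** Two NNs $\mathcal R$ and $\mathcal T$ are

- *exactly equivalent* if $g_{\mathcal R}=g_{\mathcal T}$ on $\mathcal I$;
- *$\epsilon$-equivalent* if $\|g_{\mathcal R}(x)-g_{\mathcal T}(x)\|_\infty<\epsilon$ for all $x\in\mathcal I$;
- *top-1 equivalent* if the sets $\arg\max_i g_{\mathcal R}(x)_i$ and $\arg\max_i g_{\mathcal T}(x)_i$ are equal for all $x\in Q$.

Ties on the boundary of $\mathcal I$ are discussed in Section V-D.

Practical verifiers use mixed integer programming [3], differential bound propagation [4], [5] or GPE [1]. Exact equivalence is in P for one hidden layer and coNP-complete for two [6]. It is also tractable for generic three-layer bottleneck NNs [7]. Froese et al. [8] show that, under the Exponential Time Hypothesis, region enumeration for a single NN is optimal up to a constant factor in the exponent. Such bounds cannot distinguish $p+q$ from $pq$.

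The closest precedents for our question concern two piecewise linear functions on the plane. Their maximal difference can be found in subquadratic time [9], and their $L_2$ distance with a near-linear number of arithmetic operations [10]. These methods are planar.

Our canonical form builds on the local pyramids of Nef [12], [13], which underlie solid modeling in three dimensions [14]. For hyperplane arrangements with $p$ cells, Fukuda, Saito and Tamura [11] bound the number of $k$-dimensional faces by $\binom Ik p$. We need a bound that also holds for deep NNs and is subquadratic in every dimension.

### C. Geometric Path Enumeration

Exact GPE starts with $Q$ and processes the nodes in order. It splits the current set whenever the next pre-activation takes both signs on it. The leaves of this *branch tree* are the cells, and we call their number the number of *paths*. Throughout, $\mathcal R$ has $p$ paths and $\mathcal T$ has $q$ paths. The algorithm of [1] visits every nonempty intersection of a cell of $\mathcal R$ with a cell of $\mathcal T$, and runs in time $\mathcal O^*(pq)$.

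The product occurs even for equivalent NNs. Let $S:[0,1]\to[0,1]$ be the sawtooth function with $2^h$ pieces [19]. On $[0,1]^2\times[-3,3]$, the NNs with outputs $(\min(x_3,1+S(x_1)),0)$ and $(\min(x_3,1+S(x_2)),0)$ are top-1 equivalent. Each has $\Theta(2^h)$ paths, and their joint enumeration has at least $4^h$.

Splitting three ways, into $z_i<0$, $z_i=0$ and $z_i>0$, lists all faces in polynomial time per face. The faces $F\lessdot F_s$ are found by reading the signs at a relative interior point of each nonempty set $Q\cap P_s\cap\{z_i^s=0\}$.

## III. $\epsilon$-Equivalence and SETH

SETH states that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $\nu$ variables can be decided in time $\mathcal O^*(2^{(1-\delta)\nu})$. Under this hypothesis, the joint enumeration of [1] is optimal for $\epsilon$-equivalence.

**Theorem 1 (The Product Is Necessary).** *Assume SETH and let $\delta,\gamma>0$. No algorithm running in time $\mathcal O^*((pq)^{1-\delta})$ distinguishes*
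$$\max_{\mathcal I}|g_{\mathcal R}-g_{\mathcal T}|\le1\qquad\text{from}\qquad\max_{\mathcal I}|g_{\mathcal R}-g_{\mathcal T}|=3 .$$
*This holds even if $O=1$, $\mathcal I$ is a box, $I\le\gamma\log_2\min(p,q)$ and $\max(p,q)\le\min(p,q)^{1+\gamma}$.*

The proof is in the appendix. Each NN decodes half of a truth assignment from its own input coordinate. In the remaining coordinates, $\mathcal R$ places a dip around a point determined by its half, and $\mathcal T$ places a ridge along a hyperplane determined by the other half. The difference exceeds 1 only where a dip meets a ridge, which requires a satisfying assignment. Neither NN alone has a region that marks such a meeting.

## IV. From Paths to Faces

Our algorithm visits the faces of all dimensions. A single polyhedron can have exponentially many faces, so this might seem far more expensive than GPE. The next theorem limits the cost.

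**Theorem 2 (Face Bound).** *For every NN with $p$ paths and every $t>0$,*
$$\sum_{F\text{ face}}t^{\,I-\dim F}\le p^{\log_2(2+t)} .$$

*Proof.* Put $\kappa=\log_2(2+t)$. A vertex $C$ of the branch tree is an open convex set and a union of faces. Let $W(C)$ be the above sum restricted to the faces in $C$. We show by induction that $W(C)\le p(C)^\kappa$, where $p(C)$ counts the cells in $C$. At a leaf both sides are 1.

Suppose that $C$ is split at the node $z_i$, along a hyperplane $H$, into $C_+$ and $C_-$. Let $F$ be a face in $C\cap H$. Near a point of $F$, the set $C_+$ is an open half-space. So some cone of the fan at $F$ has its relative interior in this half-space, and one of its rays must point into the half-space. That ray gives a face $F'\subseteq C_+$ with $F\lessdot F'$.

The map $F\mapsto F'$ is injective. Indeed, $z_i$ is affine and nonnegative on the polyhedron of $F'$ and is not identically zero there, so it vanishes on at most one facet. Since $\dim F'=\dim F+1$, the faces in $C\cap H$ contribute at most $t\,W(C_+)$. By symmetry they also contribute at most $t\,W(C_-)$.

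Let $a\ge b$ be the numbers of cells in the two children. Using the smaller child for the faces in $C\cap H$, we obtain
$$W(C)\le a^\kappa+(1+t)\,b^\kappa\le(a+b)^\kappa .$$
The last step holds because $(a+b)^\kappa-a^\kappa$ is nondecreasing in $a$ and equals $(1+t)b^\kappa$ at $a=b$. ∎

Equality holds for the NN $\sum_{i=1}^I\operatorname{ReLU}(x_i)$ on $[-1,1]^I$, which has $2^I$ cells and $3^I$ faces.

By Theorem 2, the number of faces is at most
$$\Phi(p)=\inf_{0<t\le1}t^{-I}p^{\log_2(2+t)} .$$
Taking $t=1$ and $t=2\gamma$, respectively, gives
$$\Phi(p)\le p^{\log_23},\qquad\text{and}\qquad\Phi(p)\le p^{\,1+\gamma\log_2(e/(2\gamma))}\ \text{ if }I\le\gamma\log_2p,\ \gamma\le\tfrac12. \tag{1}$$
Thus $\Phi(p)=p^{1+o(1)}$ for $I=o(\log p)$, and $\Phi(p)=\mathcal O(p\log^Ip)$ for fixed $I$.

## V. Exploring Each NN Separately

**Theorem 3 (Canonical Forms).** *Given $\mathcal I$ and a NN with $p$ paths, one can deterministically compute a string in time $\mathcal O^*(\Phi(p))$ such that two NNs are exactly equivalent iff their strings are equal. The same holds for top-1 equivalence with time $\mathcal O^*(3^O\Phi(p))$. If the strings of two NNs differ, a counterexample can be found within the sum of their time bounds.*

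A *labeling* of a NN is a function $f$ on $Q$ that is constant on each face. We will compute a string that determines $f$ and depends only on $f$. Section V-C applies this to both equivalence properties.

Two obstacles have to be overcome. Equivalent NNs may have unrelated faces, so the string must forget the subdivision. Moreover, we cannot afford to list the whole fan at every face: in the example after Theorem 2 there are already $4^I=p^2$ incident pairs of a face and a cell. We therefore describe the surroundings of a face using only faces that are one or two dimensions larger.

### A. Germs and Cores

Let $f$ be a function on an open set $\Omega\subseteq\mathbb R^I$. We call $f$ *polyhedral* if finitely many relatively open polyhedra cut $\Omega$ into pieces on which $f$ is constant.

**Definition 3 (Germ, cf. [12], [13]).** The *germ* of $f$ at $x\in\Omega$ is the polyhedral function $f[x]$ on $\mathbb R^I$ given by
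$$f[x](y)=f(x+\eta(y-x))\quad\text{for all small }\eta>0 .$$
The *apex* of a germ $G$ is $A(G)=\{y:G[y]=G\}$.

We use the following standard properties.

- **(G1)** The functions $f$ and $f[x]$ agree near $x$. Hence $f[x]=f'[x]$ iff $f=f'$ near $x$.
- **(G2)** The apex $A(G)$ is a flat, and $G$ is invariant under translations parallel to it. We call $\dim A(G)$ the *rank* of $G$.
- **(G3)** For every $y$, the flat $A(G[y])$ contains $A(G)$ and $y$.
- **(G4)** For $y$ close enough to $x$, either $y\in A(f[x])$ and $f[y]=f[x]$, or $y\notin A(f[x])$ and $f[y]$ has larger rank than $f[x]$.

Property (G1) holds because polyhedra are locally cones. For (G2), observe that $y\in A(G)$ iff $G$ is invariant under all positive dilations about $y$. Composing dilations about two such points yields the translations along the line through them. For (G3), let $x\in A(G)$, let $z$ be near $y$ and let $\lambda$ be near 1. Dilating by $\lambda$ about $x$ and then by $1/\lambda$ about $y$ gives
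$$G[y](z)=G[y]\big(z+(1-1/\lambda)(y-x)\big).$$
By scaling, $G[y]$ is invariant under all translations along $y-x$, so $x\in A(G[y])$. Property (G4) follows from (G1) and (G3).

**Definition 4 (Core).** A *core* of $f$ on $\Omega$ is a pair $(K,G)$ such that $K$ is a connected component of $\Omega\cap A(G)$ and $f[y]=G$ for all $y\in K$.

The next lemma adapts to our setting the known fact that a Nef polyhedron is determined by the pyramids of its minimal faces [13], [14].

**Lemma 1.** *Two polyhedral functions $f,f'$ on $\Omega$ with the same cores are equal.*

*Proof.* Suppose that $D=\{x:f[x]\ne f'[x]\}$ is nonempty. By (G1), $D$ is closed in $\Omega$. Let $k$ be the least rank of a germ of $f$ or $f'$ at a point of $D$. Without loss of generality it is attained by $G=f[x]$ with $x\in D$. Let $K$ be the component of $\Omega\cap A(G)$ containing $x$, and put
$$U=\{y\in K\cap D:f[y]=G\}.$$

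The set $U$ is closed in $K$. A limit point $y\in K$ lies in $D$, so $f[y]$ has rank at least $k$. Since $G$ occurs arbitrarily close to $y$, (G4) gives $f[y]=G$.

The set $U$ is also open in $K$. Let $y\in U$ and let $y'\in K$ be close to $y$. By (G4) we have $f[y']=G$, whereas $f'[y']$ either equals $f'[y]\ne G$ or has rank greater than $k$. So $y'\in U$.

Therefore $U=K$, and $(K,G)$ is a core of $f$ but not of $f'$. ∎

**Definition 5 (Record).** Let $G$ be a germ and $X\subseteq A(G)$ a flat. The *record* of $G$ over $X$ consists of $X$, the constant value of $G$ on $X$, and the set of cores of $G$ on $\mathbb R^I\setminus X$.

By Lemma 1, the record determines $G$. By (G3), every core $(K,G')$ in the record satisfies $A(G')\supsetneq X$. If $G'$ has rank $\dim X+1$, then $K$ is one of two open half-flats. Otherwise $K$ is the whole connected set $A(G')\setminus X$.

We call a record *trivial with germ $G'$* if two conditions hold:

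- $A(G')\supsetneq X$, and the cores are exactly the pairs $(K,G')$ with $K$ a component of $A(G')\setminus X$;
- the value on $X$ equals the value of $G'$ on its apex.

**Lemma 2.** *If the record of $G$ over $X$ is trivial with germ $G'$, then $G=G'$. If it is not trivial, then $A(G)=X$.*

*Proof.* It suffices to show that whenever $X\subsetneq A(G')$, the record of $G'$ over $X$ is trivial with germ $G'$. The first claim then follows because records determine germs, and the second follows by taking $G'=G$.

Each component of $A(G')\setminus X$ gives a core with germ $G'$. Any other germ of $G'$ has an apex $Y\supsetneq A(G')$ by (G3). Then $Y\setminus X$ is connected and contains points where the germ is $G'$, so it gives no core. ∎

### B. Computing the Canonical Form

Let $f$ be a labeling and $F$ a face. The fan at $F$ shows that $f[x]$ is the same for all $x\in F$. We denote this germ by $f[F]$, and note that
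$$\operatorname{aff}F\subseteq A(f[F]).\tag{2}$$
Call a germ $G'$ *broken at $F$* if there are faces $F\lessdot F_1\lessdot F_2$ with $f[F_2]=G'\ne f[F_1]$.

**Lemma 3.** *Let $X=\operatorname{aff}F$. The cores of $f[F]$ on $\mathbb R^I\setminus X$ are exactly the pairs $(K,f[F'])$ such that $F\lessdot F'$, the germ $f[F']$ is not broken at $F$, and $K$ is the component of $A(f[F'])\setminus X$ containing $F'$.*

*Proof.* Put $G=f[F]$. If $y$ lies in the relative interior of the cone of a face $F''$ in the fan at $F$, then $G[y]=f[F'']$. Near a point $x\in F$ this is (G1). It extends along half-lines from $x$, on which $G[\cdot]$ is locally constant by (G3) and (G4). We may thus speak of the germ of a cone. By (2), each cone lies in the apex of its germ.

Let $(K,G')$ be a core, and take a cone $C$ whose relative interior meets $K$. Then $C\subseteq A(G')$. Since $C\setminus X$ is connected, it lies in $K$. Any ray of $C$ therefore gives a face $F'\gtrdot F$ with $F'\subseteq K$ and $f[F']=G'$.

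To see that $G'$ is not broken, let $F\lessdot F_1\lessdot F_2$ with $f[F_2]=G'$. By (2), $G'$ has rank at least $\dim X+2$. So $K=A(G')\setminus X$, which contains $F_1$. Hence $f[F_1]=G'$.

Conversely, let $F\lessdot F'$, let $G'=f[F']$ be unbroken, and put $Y=A(G')$. If $\dim Y=\dim X+1$, then $K$ is the open ray of $F'$, and $(K,G')$ is a core. Otherwise $K=Y\setminus X$. Call a cone *good* if it lies in $Y$ and has a ray with germ $G'$. By (G4), every good cone has germ $G'$.

We claim that all rays of a good cone $C$ have germ $G'$. Suppose that two rays span a face of $C$ of dimension $\dim X+2$, and that the first has germ $G'$. This face is good, so it has germ $G'$. As $G'$ is unbroken, the second ray has germ $G'$ too. The rays and these faces form the graph of a polytope, namely a cross-section of $C$ modulo $X$. That graph is connected, which proves the claim.

Consequently, all faces of a good cone other than $X$ are good. Let $U$ be the union of the sets $C\setminus X$ over all good cones. Then $U$ is nonempty and closed in $K$, and $G[y]=G'$ on $U$.

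It remains to show that $U$ is open in $K$. Let $y\in U$ lie in the relative interior of the good cone $C$. A nearby point $y'\in Y$ has germ $G'$ by (G4). The cone with $y'$ in its relative interior therefore lies in $Y$. It has $C$ as a face, so it is good. Thus $U=K$, and $(K,G')$ is a core. ∎

Algorithm 1 uses these lemmas to assign a name to every germ. A flat is written as its system of equations in reduced row echelon form. A core $(K,G')$ is written as the name of $G'$. If $K$ is a half-flat, we add one bit for its side: the sign of the first nonzero coordinate of a vector orthogonal to $X$ that points into $K$. Sets are written as sorted lists without repetitions.

> **Algorithm 1: Canonical form of a labeling $f$**
>
> 1. Enumerate the faces, their labels and the relation $\lessdot$.
> 2. For $k=I,I-1,\dots,0$:
>    1. For each face $F$ of dimension $k$, compute the record of $f[F]$ over $\operatorname{aff}F$ by Lemma 3.
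>    2. If the record is trivial with germ $G'$, give $F$ the name of $G'$.
>    3. Sort the distinct nontrivial records and append them to a table. Give the name $(k,j)$ to all faces with the $j$-th of these records.
> 3. Mark a name if it belongs to some face $F'$ while a face $F\lessdot F'$ has a different name.
> 4. Return the table and the set of unmarked names.

**Lemma 4.** *Two labelings, possibly of different NNs, produce the same output iff they are equal as functions on $Q$. Given labels of polynomial length, Algorithm 1 takes polynomial time per face on average.*

*Proof.* We show by downward induction on $k$ that the names $(k,j)$ correspond bijectively to the germs of $f$ of rank $k$, in a way that depends only on $f$, and that every $k$-dimensional face $F$ receives the name of $f[F]$.

The faces used in Lemma 3 have dimension greater than $k$, so their germs can be compared by name. A face with a trivial record is named correctly by Lemma 2. By the same lemma, a nontrivial record is the record of a germ of rank $k$ over its own apex.

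Conversely, every germ $G$ of $f$ of rank $k$ arises in this way. By (G4) it occurs on a nonempty relatively open subset of $A(G)$. This subset meets a face of dimension at least $k$, and by (2) the dimension is exactly $k$. The records added in round $k$ are therefore exactly those of the germs of rank $k$ over their apexes. This completes the induction.

The set $\{x\in Q:f[x]=G\}$ is a union of faces and is open in the convex set $Q\cap A(G)$. It is closed there iff the name of $G$ is unmarked. The unmarked names are thus exactly the germs of the cores of $f$ on $Q$.

So the output depends only on $f$. It also determines $f$, since the table determines the germs and the cores determine $f$ by Lemma 1.

If there are $m$ faces, then there are at most $nm$ pairs $F\lessdot F'$ and at most $n^2m$ chains $F\lessdot F_1\lessdot F_2$. Each is processed in polynomial time. The records have total length $\mathcal O^*(m)$ and can be sorted with a trie. ∎

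### C. Equivalence on Canonical Forms

*Proof of Theorem 3.*

*a) Exact equivalence.* Label $x$ by the affine map that agrees with $g_{\mathcal N}$ near $x$, or by $\bot$ if there is none. A cell is labeled by its own affine map. Any other face $F$ has an affine label iff all faces $F'\gtrdot F$ have that label, so the labels can be computed by decreasing dimension. By continuity, two NNs are exactly equivalent iff these labelings agree. Now apply Lemma 4 and Theorem 2.

*b) Top-1 equivalence.* Let $r_1,\dots,r_O$ be the outputs. Append $O-1$ nodes computing
$$m_1=r_1,\qquad m_j=m_{j-1}+\operatorname{ReLU}(r_j-m_{j-1}).$$
Their signs determine the set $\arg\max_ir_i$, which is therefore a labeling of the extended NN. Each new node cuts a face into at most three faces. There are thus at most $3^{O-1}\Phi(p)$ faces, and Lemma 4 applies.

*c) Counterexamples.* Process the nodes of both NNs in order, including any appended ones. At each node, split the current set by sign into at most three relatively open convex parts. Run the equivalence test on each part within its affine hull, and keep a part on which it fails. Restricting the input set cannot increase the number of faces, and we need only polynomially many tests.

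On the final set, both NNs are affine and, in case b), both argmax sets are constant. A counterexample is then found by linear algebra. ∎

Together with (1), this proves the upper bounds in (C3). The matching lower bound for low dimension is in Appendix B.

### D. Challenges and Limitations of the Approach

*Ties on the boundary.* If two NNs are top-1 equivalent on $Q$, then by continuity their argmax sets intersect at every point of $\mathcal I$. They can differ only at boundary points with a tie. To check these too, run the test on the relative interior of every face of $\mathcal I$. Each restriction has at most $p$ cells, because the closure of an original cell meets at most one of them in full dimension. For a box the extra factor is $3^I$, which preserves the almost linear bound in low dimension.

*Equality is essential.* The method also handles any fixed priority order for breaking ties. In contrast, [5] asks only that every maximizer of $\mathcal R$ be a maximizer of $\mathcal T$. This one-sided property inherits the lower bound of Theorem 1 (Appendix B).

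*Resources.* Algorithm 1 uses exact arithmetic and stores all faces, whereas GPE needs only polynomial space. In high dimension, joint enumeration still has the better bound if $q<p^{0.58}$. Our bounds concern the worst case, and we have not evaluated an implementation.

## VI. Extending the Approach to Multiple NNs

Joint enumeration applies to any number of NNs [1], for example to compare an ensemble with a single model. Its cost can then grow exponentially with the number of NNs. For exact identities this growth can be avoided.

We use a fingerprint that is linear in the function computed. It combines the iterated jumps used by Koutschan, Ponomarchuk and Schicho [20] with random evaluation, as in the equivalence test of Blum, Chandra and Wegman [21]. Sharing the computation between chains of faces keeps its cost within the bound of Theorem 2.

**Theorem 4 (Linear Identities).** *Let $\mathcal N_1,\dots,\mathcal N_k$ have $p_1,\dots,p_k$ paths and let $c_1,\dots,c_k\in\mathbb Q$. The identity $\sum_ic_i\,g_{\mathcal N_i}=0$ on $\mathcal I$ can be tested in time $\mathcal O^*(\sum_i\Phi(p_i))$. A true identity is always accepted, and a false one with probability at most $2^{-N}$.*

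*Proof.* Let $X$ be a rational flat meeting $Q$. We consider rational linear combinations $\psi$ of indicator functions of rational polyhedra on $Q\cap X$, ignoring sets of dimension less than $\dim X$.

A fixed polynomial-time routine computes, from the canonical equations of $X$, a point $x_X\in Q\cap X$ and a basis $e_1,e_2,\dots$ of the directions of $X$. Let $b_X(\psi)$ be the value of $\psi$ at $x_X+\sum_j\eta^je_j$ for all small $\eta>0$. This value is unaffected by lower-dimensional polyhedra.

For each hyperplane $Y$ of $X$ meeting $Q$, fix a positive side as in Section V-B. Let $\Delta_Y\psi$ be the jump of $\psi$ across $Y$, which is a function of the same kind on $Q\cap Y$. With one variable $\xi_Y$ for every flat, define the polynomial
$$\mathcal H_X(\psi)=b_X(\psi)+\sum_Y\xi_Y\,\mathcal H_Y(\Delta_Y\psi).$$
The sum has finitely many nonzero terms. The polynomial is linear in $\psi$ and has degree at most $\dim X$.

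We show by induction on $\dim X$ that $\mathcal H_X(\psi)=0$ implies $\psi=0$. The polynomial $\mathcal H_Y$ involves only flats of dimension less than $\dim Y$. Hence different terms above share no monomial, and each of them must vanish. By induction all jumps vanish, so $\psi$ is constant on the convex set $Q\cap X$. The constant is $b_X(\psi)=0$.

For a face $F$ of any of the NNs, write $\mathcal H(F)=\mathcal H_{\operatorname{aff}F}(\mathbf 1_F)$. The function $\mathbf 1_F$ jumps only at the faces $F'\lessdot F$, so
$$\mathcal H(F)=b_{\operatorname{aff}F}(\mathbf 1_F)+\sum_{F'\lessdot F}\pm\,\xi_{\operatorname{aff}F'}\,\mathcal H(F'),$$
where the sign records the side on which $F$ lies. Assign independent uniform values from $\{1,\dots,2^{N+I}\}$ to the variables that occur, using one dictionary of flats for all NNs. The recurrence evaluates every $\mathcal H(F)$ in polynomial time per face, with integers of polynomial length.

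Finally, fix one of the $O\cdot(I+1)$ coefficient positions of an affine map $\mathbb R^I\to\mathbb R^O$. Let $a_{i,F}$ be this coefficient of $g_{\mathcal N_i}$ on its cell $F$, and put
$$\psi=\sum_ic_i\sum_{F\text{ cell of }\mathcal N_i}a_{i,F}\,\mathbf 1_F .$$
The identity holds iff $\psi=0$ for every position. We evaluate each $\mathcal H_{\mathbb R^I}(\psi)$ by linearity and accept iff all values are zero. The coefficients have a common denominator of polynomial length, so this stays within the time bound. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $I$ vanishes with probability at most $I/2^{N+I}\le2^{-N}$. ∎

For example, suppose that every node of the last hidden layer depends on $\mathcal O(\log N)$ other ReLU nodes. Each such node is a NN with polynomially many paths. Exact equivalence of these NNs is therefore decidable in randomized polynomial time, at any depth and input dimension. Up to randomization, this extends the tractability of one hidden layer [6].

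## VII. Conclusion and Future Work

Under SETH, the product of the path counts is the true cost of $\epsilon$-equivalence. For exact and top-1 equivalence it can be avoided: each NN has a canonical form that can be read off its own faces, and there are at most $p^{\log_23}$ of them. For low-dimensional inputs this makes the cost of comparing two NNs almost the same as that of exploring each one.

Two questions remain open. The exponent $\log_23$ is tight for counting faces, but we do not know whether top-1 equivalence admits an almost linear algorithm in every dimension. We also do not know whether $\epsilon$-equivalence becomes easier when the gap in Theorem 1 exceeds 3.

## References

[1] S. Teuber, M. Kleine Büning, P. Kern, and C. Sinz, "Geometric path enumeration for equivalence verification of neural networks," ICTAI, 2021. arXiv:2112.06582.

[2] H.-D. Tran et al., "Star-based reachability analysis of deep neural networks," FM, 2019.

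[3] M. Kleine Büning, P. Kern, and C. Sinz, "Verifying equivalence properties of neural networks with ReLU activation functions," CP, 2020.

[4] B. Paulsen, J. Wang, and C. Wang, "ReluDiff: Differential verification of deep neural networks," ICSE, 2020.

[5] S. Teuber, P. Kern, M. Janzen, and B. Beckert, "Revisiting differential verification: Equivalence verification with confidence," arXiv:2410.20207.

[6] M. Stargalla, C. Hertrich, and D. Reichman, "The computational complexity of counting linear regions in ReLU neural networks," arXiv:2505.16716.

[7] J. M. Gegenfurtner, M. Grillo, and G. Montúfar, "The symmetries of three-layer ReLU networks," arXiv:2605.18319.

[8] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, "Parameterized hardness of zonotope containment and neural network verification," arXiv:2509.22849.

[9] B. Chazelle, H. Edelsbrunner, L. J. Guibas, and M. Sharir, "Algorithms for bichromatic line-segment problems and polyhedral terrains," *Algorithmica*, vol. 11, 1994.

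[10] G. Moroz and B. Aronov, "Computing the distance between piecewise-linear bivariate functions," arXiv:1107.2312.

[11] K. Fukuda, S. Saito, and A. Tamura, "Combinatorial face enumeration in arrangements and oriented matroids," *Discrete Appl. Math.*, vol. 31, 1991.

[12] W. Nef, *Beiträge zur Theorie der Polyeder*. Herbert Lang, 1978.

[13] H. Bieri, "Nef polyhedra: A brief introduction," *Computing Suppl.*, vol. 10, 1995.

[14] P. Hachenberger, L. Kettner, and K. Mehlhorn, "Boolean operations on 3D selective Nef complexes: Data structure, algorithms, optimized implementation and experiments," *Comput. Geom.*, vol. 38, 2007.

[15] J. E. Grigsby and K. Lindsey, "On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks," *SIAM J. Appl. Algebra Geom.*, vol. 6, 2022.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

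[17] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, vol. 348, 2005.

[18] R. Williams, "On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity," SODA, 2018.

[19] M. Telgarsky, "Benefits of depth in neural networks," COLT, 2016.

[20] C. Koutschan, A. Ponomarchuk, and J. Schicho, "Representing piecewise-linear functions by functions with minimal arity," arXiv:2406.02421.

[21] M. Blum, A. K. Chandra, and M. N. Wegman, "Equivalence of free Boolean graphs can be decided probabilistically in polynomial time," *Inf. Process. Lett.*, vol. 10, 1980.

## Appendix

### A. $\epsilon$-Equivalence and SETH

We use the sparsification lemma [16]. For every $k$ and $\eta>0$, it converts a $k$-CNF formula with $\nu$ variables, in time $\mathcal O^*(2^{\eta\nu})$, into a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas with $\mathcal O_{k,\eta}(\nu)$ clauses each. Splitting the variables into halves and shortening Boolean vectors to integer vectors are ideas of Williams [17], [18]. Hardness with a single input coordinate also appears in [8]. Our task is to realize the reduction while keeping the path count of each NN small.

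*Proof of Theorem 1.* We may assume $\delta<1$ and $\gamma\le\delta/2$. After sparsification with $\eta=\delta/4$, consider a formula $\varphi$ with $2h$ variables and $\mathcal O(h)$ clauses. Split the variables into $x,y\in\{0,1\}^h$.

*a) Packing the clauses.* Let $b$ be a large constant. By repeating clauses, assume that there are $m=b\ell$ of them, indexed by $(j,r)$ with $1\le j\le\ell$ and $0\le r<b$. Let $a_{jr}(x)\in\{0,1\}$ indicate that $x$ satisfies no literal of clause $(j,r)$, and define $a'_{jr}(y)$ likewise. Put $M=m+1$, $B=M^b$ and
$$u_j(x)=\sum_ra_{jr}(x)M^r,\qquad w_j(y)=\sum_ra'_{jr}(y)M^{b-1-r}.$$
These numbers lie in $[0,B)$.

When $\langle u(x),w(y)\rangle$ is expanded in powers of $M$, every coefficient is at most $m$, so there are no carries. The coefficient of $M^{b-1}$ counts the clauses falsified by $(x,y)$. Hence $\varphi$ is satisfiable iff
$$\langle u(x),w(y)\rangle=V\tag{3}$$
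has a solution for some integer $0\le V<B^2$ whose base-$M$ digit at $M^{b-1}$ is zero. There are polynomially many such $V$, and we build one pair of NNs for each.

*b) Decoding an assignment.* For $\theta\in[0,1]$, let $\theta_0=\theta$, $d_i=2\theta_{i-1}-1$ and $\theta_i=|d_i|$, where $1\le i\le h$. By induction, $\theta_i$ maps each dyadic interval of length $2^{-i}$ affinely onto $[0,1]$.

The $2^h$ open dyadic intervals of length $2^{-h}$ therefore realize all sign vectors in $\{-,+\}^h$ for $(d_1,\dots,d_h)$. At their midpoints we have $\theta_i\ge2^{-h}$ for $1\le i\le h$. With $L=2^{h+1}$, define
$$x_i(\theta)=\operatorname{ReLU}(Ld_i)-\operatorname{ReLU}(Ld_i-1),\qquad\pi(\theta)=\sum_{i=1}^h\operatorname{ReLU}(2-L\theta_i).$$
If $\pi(\theta)<1$, then $x(\theta)$ is Boolean. Every Boolean vector occurs at a midpoint, where $\pi(\theta)=0$.

Compute $a_{jr}$ as the ReLU of one minus the sum of the values of the $x$-literals in the clause. This defines $u(\theta)$. In the same way, obtain $y$ and $a'_{jr}$ from a second coordinate $\theta'$.

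*c) The two NNs.* The input is $(\theta,\theta',v)\in\mathcal I=[0,1]^2\times[0,B]^\ell$. Define the nonnegative functions
$$\alpha=\pi(\theta)+2B\sum_j|v_j-u_j(\theta)|,$$
$$\beta=\pi(\theta')+2\,\Big|\sum_{j,r}M^{b-1-r}\operatorname{ReLU}\big(v_j-B(1-a'_{jr}(\theta'))\big)-V\Big|,$$
and let
$$g_{\mathcal R}=1-2\operatorname{ReLU}(1-\alpha),\qquad g_{\mathcal T}=2\operatorname{ReLU}(1-\beta).$$
Both NNs have polynomial size. They can be arranged in layers by passing values through nodes that a large bias keeps active, which creates no splits. If $y$ is Boolean, the double sum in $\beta$ equals $\langle v,w(y)\rangle$. Moreover,
$$g_{\mathcal T}-g_{\mathcal R}=2\operatorname{ReLU}(1-\alpha)+2\operatorname{ReLU}(1-\beta)-1\in[-1,3].$$

If (3) has a solution, choose the corresponding midpoints and $v=u(x)$. Then $\alpha=\beta=0$, and the difference is 3.

Conversely, suppose that $\alpha<1$ and $\beta<1$ at some input. Then $x$ and $y$ are Boolean, $\|v-u(x)\|_1<1/(2B)$ and $|\langle v,w(y)\rangle-V|<1/2$. It follows that $|\langle u(x),w(y)\rangle-V|<1$, which gives (3) by integrality. So if (3) has no solution, at most one of the two ReLU terms is nonzero at any input, and the difference lies in $[-1,1]$.

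*d) Counting paths.* The decoder gives $p,q\ge2^h$. On each dyadic interval of length $2^{-h}$, all $d_i$ and $\theta_i$ are affine. The other nodes that depend only on the decoding coordinate form a constant number of layers of polynomial width.

For each NN we can therefore cut $[0,1]$ into $2^h\operatorname{poly}(h)$ intervals on which these nodes have constant signs. For $\mathcal T$ we cut further, at the cost of another polynomial factor, so that the order of the values $a'_{jr}$ is constant on each interval.

Over one such interval, the nodes comparing $v_j$ with a threshold have at most 2 full-dimensional sign patterns in $\mathcal R$. In $\mathcal T$ they have at most $b+1$, since the $b$ thresholds occur in a fixed order. The remaining nodes contribute a constant factor. Thus
$$2^h\le p,q\le2^h(b+1)^\ell\operatorname{poly}(h),\qquad I=\ell+2 .$$
Since $\ell=\mathcal O(h/b)+1$, a sufficiently large $b$ ensures $p,q\le2^{(1+\gamma)h}$ and $I\le\gamma h$ for all large $h$. The instances then meet the restrictions of the theorem.

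An algorithm as in the theorem would decide $\varphi$ in time
$$\mathcal O^*\big(2^{2h(1+\gamma)(1-\delta)}\big)\le\mathcal O^*\big(2^{2h(1-\delta/2)}\big).$$
Including sparsification, $k$-CNF satisfiability would be decidable in time $\mathcal O^*(2^{(1-\delta/4)\nu})$ for every $k$. This contradicts SETH. ∎

### B. Lower Bounds for Top-1 Properties

*The one-sided property.* With $\alpha$ and $\beta$ as above, give $\mathcal R$ the outputs $(\tfrac12-\alpha,\,0)$ and give $\mathcal T$ the outputs $(-\operatorname{ReLU}(1-\beta),\,0)$. A maximizer of $\mathcal R$ fails to be a maximizer of $\mathcal T$ exactly where $\alpha\le\frac12$ and $\beta<1$. Such a point exists iff (3) has a solution, and by continuity it can then be chosen in $Q$. The path bounds are unchanged, so SETH excludes time $\mathcal O^*((pq)^{1-\delta})$.

*Optimality in low dimension.* Decode all $\nu$ variables of $\varphi$ from one coordinate $\theta$, and let $\rho=\pi+\sum_{j,r}a_{jr}$. If $\varphi$ is unsatisfiable, then $\rho\ge1$ everywhere. Otherwise $\rho$ vanishes at a midpoint.

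Hence $\varphi$ is unsatisfiable iff $\operatorname{ReLU}(1-\rho)$ is exactly equivalent to $0$, and also iff $(\frac12-\rho,\,0)$ is top-1 equivalent to $(-1,0)$. Here $I=1$ and $p+q\le2^\nu\operatorname{poly}(\nu)$. So SETH excludes time $\mathcal O^*((p+q)^{1-\delta})$ for both properties.
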